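# Categorizer Automata Beyond Discounted Sums: Tight Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A categorizer automaton reads an infinite word and determines which of $n$ bins contains its payoff. Bertrand, Ghorpade, Rajasekaran, Rubin, and Vardi showed that for discounted sums with an integer discount factor its size is linear in $n$. We determine how far this extends to other payoffs. Suppose that a deterministic weak automaton with $k$ states compares the payoffs of two words, and that the bin boundaries are payoffs of lasso words of length at most $\ell$. We prove that $n^{\lfloor\log_2 k\rfloor}(k\ell)^{O(\log k)}$ states always suffice. The exponent of $n$ is attained by a continuous payoff for every $k=2^h+2$ with $h\ge2$, and the exponent of $\ell$ is optimal up to a constant factor.

We then consider maximizing expected piecewise-constant utility in Markov decision processes, with the payoff given by any deterministic parity comparator and the boundaries by lassos. Instances of size $N$ can be solved exactly in time $N^{O(\log N)}$, and in polynomial time for each fixed comparator. Deciding whether a first action is optimal is complete for deterministic time $2^{O(\log^2N)}$. Unconditionally, therefore, no deterministic algorithm decides it in time $N^{o(\log N)}$.

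## 1 Introduction

Quantitative synthesis ranks the infinite executions of a system by a payoff. Automata-theoretic methods apply when this ranking is itself regular. Bansal, Chaudhuri, and Vardi (2022) formalized this through *comparators*, automata that read two words in parallel and decide which has the larger payoff. Discounted sums with an integer discount factor have comparators, as does the limit superior. Fixing one of the two words gives an automaton for a single threshold.

A decision maker who distinguishes $n$ ranges of payoffs needs many thresholds at once, and the cross-product of their automata has exponentially many states. Bertrand et al. (2026a) introduced *categorizer automata* for this task. For discounted sums with an integer discount factor they achieved size linear in $n$, by observing that the comparisons with different thresholds depend on one another. Their proof rests on the arithmetic of discounting. This raises the question of how much dependence remains when all we know is that the payoff has a comparator.

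We answer this question for deterministic weak comparators and bin boundaries given by lasso words. Weakness is a natural requirement, since without it a categorizer need not exist. If the comparator has $k$ states and the lassos have length at most $\ell$, then

$$n^{\lfloor\log_2k\rfloor}\,(k\ell)^{O(\log k)}$$

states suffice (Theorem 1). Thus every fixed payoff of this kind has categorizers of polynomial size. More precisely, the exponent of $n$ is at most the *dimension* of the payoff, which counts the independent ways in which the future can reverse the ranking of two pasts. Discounted sums have dimension one, which accounts for their linear growth.

Our lower bounds show that this is as far as the result extends (Theorem 2). For every $h$, a continuous payoff with a comparator of $2^h+2$ states needs $\Omega(n^h)$ categorizer states, with $\ell=O(\log n)$. A second family shows that the exponent of $\ell$ must also grow like $\log k$.

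**Applications.** Bertrand et al. use categorizers to maximize expected utility in Markov decision processes (MDPs). We solve the piecewise-constant case for every deterministic parity comparator, weak or not, again with lasso boundaries. The running time on instances of size $N$ is $N^{O(\log k)}$ (Theorem 3). Up to the constant in the exponent, no deterministic algorithm does better in the worst case, whether or not it builds an automaton (Theorem 4). This lower bound needs no complexity-theoretic assumption.

**Related Work.** The closest work is Bertrand et al. (2026a). Its sequel (2026b) treats exact targets, again for discounted sums. For discounted sums themselves, the bound of Bertrand et al. (2026a) is sharper than ours in the parameters other than $n$. Bruyère, Grandmont, and Raskin (2025) and Bruyère et al. (2026) study games whose preferences are given by deterministic parity automata, including problems with lasso thresholds. For many simultaneous thresholds of a general comparator, we know of no earlier bound below the exponential cross-product.

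Several tools come from elsewhere. Classifying pairs of equally long prefixes by the state they reach is standard for automatic orders (see Khoussainov and Minnes 2008). Applying the Sauer–Shelah lemma to consecutive blocks follows Frankl, Füredi, and Pach (1987). Balaji et al. (2019) proved that finite-horizon MDPs with a binary horizon are EXPTIME-complete. Our time lower bound uses a version of their simulation with constant slowdown, together with counters of prime period in the style of Stockmeyer and Meyer (1973).

## 2 Categorizer Automata for General Payoffs

This section defines the dimension of a payoff (Definition 2), bounds the size of categorizers in terms of it (Theorem 1), and gives matching examples (Theorem 2).

### 2.1 Preliminaries

**Words.** Let $\Sigma$ be a finite alphabet and $[n]=\{1,\dots,n\}$. A *lasso* of length $|x|+|y|$ is a word $xy^\omega$ with $y$ nonempty. A pair of words of equal length, finite or infinite, is read as a word over $\Sigma\times\Sigma$. The *residual* of $L\subseteq\Sigma^\omega$ by a finite word $u$ is $u^{-1}L=\{v\mid uv\in L\}$.

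**Automata.** All automata are deterministic and complete. We use the usual Büchi and parity conditions on states. A Büchi automaton is *weak* if each strongly connected component is entirely accepting or entirely rejecting. Weak automata are special parity automata, and both classes can be complemented without adding states. Given a weak automaton, one can compute in polynomial time an equivalent weak automaton whose states recognize pairwise distinct languages (Löding 2001).

**Shattering.** A family of subsets of a set $E$ *shatters* $I\subseteq E$ if every subset of $I$ is the intersection of $I$ with a member of the family. The Sauer–Shelah lemma implies that a family shattering no set of size $h+1$ has at most $(|E|+1)^h$ members (Sauer 1972; Shelah 1972).

### 2.2 Comparators, Categorizers, and Dimension

**Comparators.** A *payoff* is a function $f:\Sigma^\omega\to\mathbb R$. A *comparator* for $f$ is a parity automaton $\mathcal C$ recognizing

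$$\{(w,w')\mid f(w)\le f(w')\}.$$

We write $k$ for its number of states and assume $k\ge2$. This is the two-word notion of Bansal, Chaudhuri, and Vardi (2022), in deterministic form. For integer $d\geq2$ and bounded integer rewards, the discounted sum $\mathsf{DS}_d(r_0r_1\cdots)=\sum_i r_id^{-i}$ has a weak comparator (Bansal and Vardi 2019).

**Binnings.** A *binning* $B$ partitions $\mathbb R$ into $n\ge2$ nonempty intervals $I_1<\dots<I_n$. It has *length* $\ell$ if each boundary $t_j=\sup I_j$, for $j<n$, is given as $f(w_j)$ for a lasso $w_j$ of length at most $\ell$. The length plays the role that the largest denominator plays for discounted sums. Boundary $j$ is *closed* if $t_j\in I_j$, and *open* otherwise.

The *bin map* $\beta:\Sigma^\omega\to[n]$ is defined by $f(w)\in I_{\beta(w)}$. Its *residuals* are the functions $\beta_u(v)=\beta(uv)$.

**Definition 1** (after Bertrand et al. 2026a). A *categorizer automaton* for $(f,B)$ is a finite deterministic transition system over $\Sigma$ with sets of states $F_1,\dots,F_n$ such that, for all $w$ and $i$, the run on $w$ visits $F_i$ infinitely often exactly when $\beta(w)=i$.

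Words that reach the same state have the same residual. Hence a categorizer has at least as many states as $\beta$ has residuals.

A comparator alone does not guarantee that a categorizer exists. For the limit superior over $\{0,1\}$, no deterministic Büchi automaton recognizes the words of payoff $0$.

**Definition 2** (Dimension). Words $v_1,\dots,v_c\in\Sigma^\omega$ are *independent* if for every $S\subseteq[c]$ there are finite words $u,u'$ of equal length with

$$f(uv_i)<f(u'v_i)\ \text{ for } i\in S,\qquad f(uv_i)>f(u'v_i)\ \text{ for } i\notin S.$$

The *dimension* of $f$ is the supremum of the numbers $c$ for which $c$ independent words exist.

For a discounted sum and $|u|=|u'|$, the difference $f(uv)-f(u'v)$ does not depend on $v$. Its dimension is therefore at most one.

**Proposition 1.** *A payoff with a $k$-state comparator has dimension at most $\lfloor\log_2k\rfloor$.*

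*Proof.* Let $v_1,\dots,v_c$ be independent. Let $q_S$ be the state that the comparator reaches on a pair $(u,u')$ witnessing $S$. From $q_S$ it accepts $(v_i,v_i)$ exactly when $i\in S$. So the $2^c$ states $q_S$ are distinct. ∎

### 2.3 Construction With Quasi-Polynomial Blowup

**Theorem 1.** *Let $f$ have a $k$-state comparator and dimension at most $h$, for an integer $h\ge1$. In particular, one may take $h=\lfloor\log_2k\rfloor$. Let $B$ be a binning with $n$ bins and length $\ell$.*

*(a) The bin map has at most $(nk\ell)^{3h+2}$ residuals.*

*(b) If the comparator is weak, then $(f,B)$ has a categorizer automaton with at most $n^h(k\ell)^{11h+7}$ states. It can be constructed in time polynomial in this bound and $|\Sigma|$.*

For the rest of this subsection, fix $f$, $\mathcal C$, $h$, and $B$ as in the theorem.

**High-Level Idea.** We describe a residual by the outcomes of finitely many threshold tests. Words of a single length cannot shatter $h+1$ tests, so they have few residuals.

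The main difficulty is to bound the number of relevant lengths, because the periods of the lassos may have an exponentially large common multiple. Since any two payoffs are comparable, repeating a suitable loop moves the payoff monotonically. This lets us pump prefixes of different lengths to a common length while preserving their outcomes, and yields (a). For (b), weakness shows that after a short initial phase the number of bins still reachable is bounded independently of $n$.

**Tests.** For $j<n$ let $L_j=\{w\mid\beta(w)\le j\}$. If boundary $j$ is closed, then $w\in L_j$ exactly when $\mathcal C$ accepts $(w,w_j)$. If it is open, then $w\in L_j$ exactly when $\mathcal C$ rejects $(w_j,w)$.

So $L_j$ is recognized by a parity automaton $\mathcal A_j$ whose states pair a state of $\mathcal C$ with a position in the lasso. It has at most $k\ell$ states, and words of any one length reach at most $k$ of them. It is weak if $\mathcal C$ is. The residual $\beta_u$ and the tuple $(u^{-1}L_j)_{j<n}$ determine each other.

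A *test* is a pair $(j,v)$ with $j<n$ and $v\in\Sigma^\omega$. A finite word $u$ *passes* it if $uv\in L_j$. The *pattern* of $u$ on a set $E$ of tests is the set of tests in $E$ that $u$ passes.

Any $s$ distinct languages can be told apart by the membership of at most $s-1$ words: repeatedly add a word that splits a class of languages not yet distinguished. Thus $s-1$ tests suffice to distinguish any $s$ residuals of $L_j$.

**Lemma 1.** *For every set $I$ of $h+1$ tests there is $S\subseteq I$ such that no two words of equal length have the patterns $S$ and $I\setminus S$ on $I$.*

*Proof.* If $u$ passes $(j,v)$ and $u'$ fails it, then $f(uv)<f(u'v)$. If no such $S$ existed, the $h+1$ infinite words in the tests of $I$ would therefore be independent. ∎

**Lemma 2.** *The words of any one length give at most $(nk)^h$ residuals of $\beta$.*

*Proof.* These words give at most $k$ residuals of each $L_j$. So their residuals of $\beta$ are determined by their patterns on a set of at most $(n-1)(k-1)$ tests. By Lemma 1 these patterns shatter no $h+1$ tests. Apply the Sauer–Shelah lemma. ∎

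**Words of Different Lengths.** The *diagonal state* $\Delta(u)$ is the state that $\mathcal C$ reaches on $(u,u)$.

**Lemma 3.** *Suppose that $\Delta(u)=\Delta(uz)$, and that $u$ and $uz$ have different outcomes on a test. Then for every $m\ge1$, the word $uz^m$ has the same outcome as $uz$.*

*Proof.* Let the test be $(j,v)$. We have $\Delta(uz^m)=\Delta(u)$ for all $m\ge0$. Hence $f(uz^mv)\le f(uz^{m+1}v)$ holds exactly when $\mathcal C$ accepts $(v,zv)$ from $\Delta(u)$. This condition does not depend on $m$, so the sequence $(f(uz^mv))_{m\ge0}$ is monotone. It crosses boundary $j$ between $m=0$ and $m=1$, and cannot cross back. ∎

**Lemma 4.** *Let $E$ be a set of $M$ tests. The prefixes of any one word have fewer than $k(M+2)^{2h+1}$ distinct patterns on $E$.*

*Proof.* Suppose not. Choose $(M+2)^{2h+1}$ prefixes with distinct patterns and the same diagonal state. Order them by length and cut the list into $(M+2)^{h+1}$ consecutive blocks of size $(M+2)^h$.

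By the Sauer–Shelah lemma, the patterns of each block shatter some set of $h+1$ tests. There are $\binom M{h+1}\le M^{h+1}/2$ such sets, so three blocks shatter the same set $I$.

Take $S\subseteq I$ from Lemma 1. From the three blocks, in order, choose prefixes $u$, $uz$, $uzy$ whose patterns on $I$ are $S$, $I\setminus S$, $S$. The words $z$ and $y$ are nonempty. Every test of $I$ changes its outcome from $u$ to $uz$, and again from $uz$ to $uzy$. By Lemma 3,

$$uz^{1+|y|}\ \text{ has pattern } I\setminus S,\qquad uzy^{|z|}\ \text{ has pattern } S.$$

Both words have length $|u|+|z|+|z||y|$, contrary to the choice of $S$. ∎

**Long Prefixes Leave Few Bins.** For discounted sums, Bertrand et al. show that eventually at most one boundary remains undecided. The next lemma is a substitute that holds for every weak comparator.

**Lemma 5.** *If $\mathcal C$ is weak and $|u|=(k+1)\ell$, then $\beta_u$ takes at most $2k^3\ell+1$ values.*

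*Proof.* Let $J$ be the set of values of $\beta_u$ other than the largest. Fix $j\in J$, and let $p\le\ell$ be the length of the loop of $w_j$. Run $\mathcal A_j$ on $u$ and record its $\mathcal C$-component after $\ell,\ell+p,\dots,\ell+kp$ letters. Some state $q$ is recorded twice, say after $a$ and $b$ letters, with $a<b$.

The *signature* of $j$ consists of $a$, $b$, $q$, and whether boundary $j$ is closed. There are at most $\ell\binom{k+1}2\le\ell k^2$ choices of $(a,b)$, and so at most $2k^3\ell$ signatures. It suffices to show that the members of $J$ have distinct signatures.

Suppose that $i<j$ in $J$ share a signature. Let $u_0z$ be the prefix of $u$ of length $b$, with $|u_0|=a$. Since $a\ge\ell$ and $b-a$ is a multiple of both loop lengths, we can write

$$w_i=x_iy_i^\omega,\qquad w_j=x_jy_j^\omega,\qquad |x_i|=|x_j|=a,\qquad |y_i|=|y_j|=|z|.$$

As $j$ is a value of $\beta_u$, some $v$ satisfies $u_0v\in L_j\setminus L_i$.

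Assume first that the two boundaries are closed. Then $\mathcal C$ reaches $q$ on both $(u_0,x_i)$ and $(u_0,x_j)$. It returns to $q$ on both $(z,y_i)$ and $(z,y_j)$. From $q$ it rejects $(v,y_i^\omega)$ and accepts $(v,y_j^\omega)$. Hence, for all $m\ge0$ and all $Y,Y'\in\{y_i,y_j\}^m$,

$$f(x_iYy_i^\omega)<f(u_0z^mv)\le f(x_iY'y_j^\omega).$$

For open boundaries, exchange the two components of every pair. The same argument gives this chain with $<$ and $\le$ exchanged. In both cases,

$$f(x_iYy_i^\omega)<f(x_iY'y_j^\omega)\qquad\text{for all } m\ge0 \text{ and } Y,Y'\in\{y_i,y_j\}^m.\tag{1}$$

Consider the graph of the states that $\mathcal C$ reaches from $\Delta(x_i)$ by reading blocks $(y_i,y_j)$ and $(y_j,y_i)$, with one edge per block. By (1), from every such state $\mathcal C$ accepts $(y_i,y_j)^\omega$ and rejects $(y_j,y_i)^\omega$.

Choose a state $s$ in a strongly connected component of this graph that has no outgoing edges. After any sequence of blocks read from $s$, some further sequence returns to $s$. So both the accepting and the rejecting run from $s$ stay within the component of $s$ in $\mathcal C$. This contradicts weakness. ∎

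**The Construction.** If $\mathcal C$ is weak, minimize each $\mathcal A_j$ by Löding's algorithm and take the reachable part of the cross-product. Its states correspond to the residuals of $\beta$.

Let $F_i$ consist of the tuples whose component $i$ is accepting (when $i<n$) and whose component $i-1$ is rejecting (when $i>1$). Along every run, each component is eventually always accepting or eventually always rejecting. Thus we obtain a categorizer. It can be built by graph search in time polynomial in its size and the size of the input.

**Size.** Represent each residual by a shortest word $u$. The $|u|+1$ prefixes of $u$ have distinct residuals, since otherwise a factor could be removed.

For (a), all residuals are distinguished by $M\le(n-1)(k\ell-1)$ tests, and $M+2\le nk\ell$. Lemma 4 gives $|u|+1\le k(nk\ell)^{2h+1}$. Multiplying by the bound of Lemma 2 gives at most $(nk\ell)^{3h+2}$ residuals.

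For (b), suppose that $u$ has a prefix $u'$ of length $(k+1)\ell$. Let $J$ be the set of non-maximal values of $\beta_{u'}$, so that $|J|\le2k^3\ell$ by Lemma 5. The residual of any extension of $u'$ takes only values of $\beta_{u'}$. It is therefore determined by the residuals of the languages $L_j$ with $j\in J$.

These are distinguished by $M\le2k^3\ell(k\ell-1)$ tests, and $M+2\le(k\ell)^5$. By Lemma 4,

$$|u|+1\le(k+1)\ell+k(k\ell)^{10h+5}\le(k\ell)^{10h+7}.$$

This also holds if $|u|<(k+1)\ell$. Multiplying by $(nk)^h$ completes the proof of Theorem 1. ∎

### 2.4 Payoffs That Force the Blowup

**Theorem 2.**

*(a) For every $h\ge1$ there is a continuous payoff $f_h$ with a weak comparator of $2^h+2$ states and the following property. For every $m\ge1$, some binning with $n=h2^m+1$ bins and length $m+1$ requires a categorizer with at least $((n-1)/h)^h$ states.*

*(b) For every $r\ge1$ there is a payoff $g_r$ with a weak comparator of $3^r(r+1)^2$ states and the following property. For all distinct primes $p_1,\dots,p_r$, some binning with $2r+1$ bins and length $\max_ep_e$ requires a categorizer with at least $p_1\cdots p_r$ states.*

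For fixed $h\ge2$ we have $h=\lfloor\log_2k\rfloor$ in (a). The lower bound $\Omega(n^h)$ then matches Theorem 1 up to a factor polylogarithmic in $n$. Taking $m=h$ instead gives inputs of size $N=2^{O(h)}$ that need $2^{h^2}=N^{\Omega(\log N)}$ states. For fixed $r$, Bertrand's postulate turns (b) into a bound $\Omega(\ell^r)$, where $r=\Theta(\log k)$.

Both payoffs maintain several accounts and learn only later which one counts. A comparator stores one comparison per account. A categorizer must locate every account among the boundaries.

*Proof of (a).* The letters are the vectors in $\{0,1\}^h$ and the *markers* $1,\dots,h$. For a word $u$ of vectors, *track* $e$ is its sequence of $e$-th bits. Let $\nu_e(u)$ be the number that track $e$ represents in binary, least significant bit first.

A word without markers has payoff $0$. If the first marker of $w$ is $e$, and it is preceded by a word $u$ of length $a$, set

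$$f_h(w)=2^{-a}\bigl(h+e-1+2^{-a}\nu_e(u)\bigr)\in[h2^{-a},\,2h2^{-a}).$$

The payoff is locally constant at words with a marker, and tends to $0$ as the first marker moves to infinity. So it is continuous. An earlier first marker gives a larger payoff. Ties are decided by the marker $e$, and then by $\nu_e$.

Until it sees a marker, the comparator stores the set $\{e\mid\nu_e(u)\le\nu_e(u')\}$ for the prefixes $u,u'$ read so far. It can update this set, since the latest differing bit decides each comparison. When a marker appears in either word, the answer is determined and it enters an accepting or a rejecting sink. Only the rejecting sink is non-accepting. This is a weak automaton with $2^h+2$ states.

Take as closed boundaries the $h2^m$ distinct payoffs of the lassos $ue^\omega$, where $u$ consists of $m$ vectors and $e$ is a marker. Two distinct such words $u,u'$ differ on some track $e$, and then $ue^\omega$ and $u'e^\omega$ lie in different bins. So there are at least $2^{hm}=((n-1)/h)^h$ residuals. ∎

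*Proof of (b).* The alphabet is $\{0,1\}^r\times\{0,\dots,r\}$, viewed as $r$ tracks and a *selector*. A word whose selector is always $0$ has payoff $0$. If the first nonzero selector of $w$ is $e$, set

$$g_r(w)=2e+\mathsf{DS}_3(\text{track } e \text{ of } w).$$

On $\{0,1\}^\omega$, the function $\mathsf{DS}_3$ takes values in $[0,3/2]$ and is strictly increasing in the lexicographic order.

The comparator stores the lexicographic comparison so far ($<$, $=$, or $>$) on each track. It also stores the first nonzero selectors $e,e'$ of the two words, both initially $0$. A state is accepting if $e<e'$, or $e=e'=0$, or $e=e'>0$ and the comparison on track $e$ is not $>$. Each stored item changes at most once, so this automaton is weak and correct.

Number positions from $0$, and let the *clock* $c_e$ be $(10^{p_e-1})^\omega$. Let $\hat w_e$ be the lasso with constant selector $e$, with $c_e$ on track $e$, and with zeros on the other tracks. The *clock binning* consists of the $r$ singletons $\{g_r(\hat w_e)\}$ and the $r+1$ remaining open intervals. A word lies in the $e$-th singleton exactly when its first nonzero selector is $e$ and its track $e$ is $c_e$.

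Let $u_a$ be the word of length $a$ that has selector $0$ and follows $c_e$ on each track $e$. Append the suffix of $\hat w_e$ that starts at position $a'$. The result lies in the $e$-th singleton exactly when $a\equiv a'\pmod{p_e}$. Hence the words $u_a$ with $0\le a<p_1\cdots p_r$ have distinct residuals. ∎

**The Hypotheses Are Needed.** Small automata for the individual thresholds cannot replace a small two-word comparator. Take $m=1$ in (a). Each $L_j$ has a five-state weak automaton, which stores one bit of the first letter. Yet a categorizer needs $2^{(n-1)/2}$ states.

Nor does Theorem 1 extend to partial orders. The coordinatewise order on $\{0,1\}^\omega$ has a two-state weak automaton. A word lies below $1^{j-1}01^\omega$ exactly when its $j$-th letter is $0$. Tracking this for all $j\in[n]$ takes $2^n$ states.

## 3 Application: The Complexity of Maximizing Expected Utility in MDPs

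This section gives a quasi-polynomial synthesis algorithm for payoffs presented by comparators, and shows that its exponent is optimal up to a constant factor.

### 3.1 Preliminaries

**MDPs and Policies.** An MDP has finite sets of states and actions and rational transition probabilities, with at least one action enabled at each state. A *labelled* MDP also has an initial state and assigns a letter of $\Sigma$ to each enabled state–action pair. Each play thus generates an infinite word. Policies may use randomization and the entire history. A *finite-memory* policy depends on the history only through the current state and a finite, deterministically updated memory.

**Known Results.** We use the following facts.

- Language equivalence of states in a deterministic parity automaton is decidable in polynomial time. It reduces to emptiness for a conjunction of two parity conditions.
- Such a conjunction is a Streett condition of polynomial size. In an MDP, the maximal probability of a Streett condition and a finite-memory policy attaining it are computable in polynomial time (Chatterjee, de Alfaro, and Henzinger 2005).
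- Maximal reachability probabilities from all states, and a memoryless policy attaining them, are computable in polynomial time (Baier and Katoen 2008). By scaling, the same holds for nonnegative rational terminal rewards.
- If $t_2$ is time-constructible, $t_1(m)\ge m$, and $t_1\log t_1=o(t_2)$, then some language is decidable in time $O(t_2)$ but not in time $O(t_1)$ (Hennie and Stearns 1966). Running times refer to deterministic multitape Turing machines.

### 3.2 Problem Statement and Overview

**Synthesis Problem Instance.** An instance consists of a parity automaton promised to be a comparator, a binning given by lassos, rational utilities $U_1,\dots,U_n$ for its bins, and a labelled MDP $\mathcal M$. Lassos and nonzero transitions are listed explicitly, and numbers are written in binary. Let $N$ be the total size.

The value of a policy $\theta$ is $V^\theta=\mathbb E^\theta[U_{\beta(w)}]$, where $w$ is the generated word. The task is to compute $V^*=\sup_\theta V^\theta$ and a policy attaining it. As in Balaji et al. (2019), the associated decision problem is the *first-action problem*: does some optimal policy begin with a given action?

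**Theorem 3** (Upper bound). *For instances whose payoff has dimension at most $h$, with $h\ge1$, the value $V^*$, an optimal finite-memory policy, and the optimal first actions can be computed in time $N^{O(h)}$. This is $N^{O(\log k)}$ in general, and polynomial for each fixed comparator.*

**Theorem 4** (Lower bound). *The following hold even for weak comparators and utilities in $\{0,1\}$.*

*(a) Every language in $\mathsf{DTIME}(2^{O(\log^2m)})$ reduces to the first-action problem in polynomial time. Consequently, no deterministic algorithm solves that problem in time $N^{o(\log N)}$.*

*(b) For each $r\ge4$, the first-action problem for the fixed payoff $g_r$ cannot be solved in deterministic time $O(N^{r-2})$.*

The instances in Theorem 4 have a unique optimal first action, so any optimal policy reveals the answer. They use few bins and long lassos. The exponent of $n$ is also inherent in synthesis, as the following proposition shows. Its proof is in the supplementary material.

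**Proposition 2.** *For all $h,m\ge1$, there is an instance with payoff $f_h$, with $n=2h2^m+1$ bins, lassos of length $2m+3$, and $O(m2^h)$ MDP states, in which every optimal finite-memory policy has at least $((n-1)/(2h))^h$ memory states.*

**High-Level Idea.** For Theorem 3, a categorizer may not exist, but the residuals are enough. They let a policy postpone the choice of a target bin until it can reach that bin almost surely. From then on, only two boundaries matter.

For Theorem 4, the clock binning forces a policy to stop at a prescribed time, which can be nearly as large as $p_1\cdots p_r$. Backward induction from that time simulates a Turing machine.

### 3.3 Proof of Theorem 3

Subtract a constant from the utilities so that $\min_iU_i=0$.

**Product with the Residuals.** Merge language-equivalent states in each $\mathcal A_j$, discard the acceptance conditions, and take the reachable part $\mathcal T$ of the cross-product. The states of $\mathcal T$ are the residuals of $\beta$. By Theorem 1(a), the product MDP $\mathcal M\otimes\mathcal T$ can be built in time $N^{O(h)}$. Since $\mathcal T$ is deterministic, policies on the product correspond to policies on $\mathcal M$.

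For a product state $x=(s,\beta_u)$, let $\pi_i(x)$ be the maximal probability of generating from $s$ a word $v$ with $\beta_u(v)=i$. This event requires $v\in u^{-1}L_i$ when $i<n$, and $v\notin u^{-1}L_{i-1}$ when $i>1$. It is a conjunction of at most two parity conditions on the product of $\mathcal M$ with the corresponding automata. So $\pi_i(x)$ and a finite-memory policy attaining it can be computed in time polynomial in $N$.

**Reduction.** Define

$$R(x)=\max\bigl(\{0\}\cup\{U_i\mid\pi_i(x)=1\}\bigr).$$

Allow a policy on the product to stop at any state $x$ and receive $R(x)$. Never stopping yields $0$. The optimal value $W$ of this terminal-reward problem, and a memoryless optimal policy, can be computed in time $N^{O(h)}$. We claim that $V^*=W$.

Follow that policy until it would stop at some state $x$. If $R(x)=U_i$ for a bin $i$ with $\pi_i(x)=1$, switch to a policy that achieves bin $i$ almost surely. Otherwise continue with any memoryless policy. Utilities are nonnegative, so this finite-memory policy has value at least $W$.

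The converse is a standard use of Lévy's zero–one law (compare Gimbert and Horn 2010). Fix a policy $\theta$, and let $X_t$ be the product state at time $t$. The conditional probability of $\beta(w)=i$, given the history up to time $t$, is at most $\pi_i(X_t)$. By Lévy's law, it tends to $1$ almost surely on the event $\beta(w)=i$. Since $\pi_i$ takes finitely many values, almost every play in this event has $\pi_i(X_t)=1$ for all large $t$.

Hence $U_{\beta(w)}\le\liminf_tR(X_t)$ almost surely. Fatou's lemma gives

$$V^\theta\le\liminf_t\mathbb E^\theta[R(X_t)]\le W,$$

because $\mathbb E^\theta[R(X_t)]$ is the value of following $\theta$ and stopping at time $t$.

The same argument applies from every product state. The optimal first actions are those that maximize the expected value of the successor state. ∎

### 3.4 Proof of Theorem 4

**Simulation by Backward Induction.** For an MDP $\mathcal N$ with states $X$ and transition probabilities $P$, let $\Phi$ be the operator on $\mathbb R^X$ given by

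$$(\Phi\rho)(x)=\max_\alpha\sum_{x'}P(x,\alpha,x')\rho(x'),$$

where $\alpha$ ranges over the enabled actions. It commutes with adding constants and with multiplying by positive constants.

The next lemma is the form of the simulation of Balaji et al. (2019) that we need. A full proof is in the supplementary material.

**Lemma 6.** *For every deterministic multitape Turing machine $Z$ there are an MDP $\mathcal N$, states $x^+,x^-$, and an integer $c\ge1$ with the following property. From an input of length $m$ one can compute, in time $O(m^2)$, a rational vector $\rho\in[-1,1]^X$ of $O(m)$ bits. If $Z$ halts on that input within $t\ge1$ steps, then*

$$(\Phi^{ct}\rho)(x^+)-(\Phi^{ct}\rho)(x^-)$$

*is positive if $Z$ accepts, and negative otherwise.*

Fix $Z$, an input, and such a bound $t$. Put $T=ct+1$, and choose distinct primes $p_1,\dots,p_r$ whose product exceeds $T$. Set

$$\gamma=\frac1{2r(T+1)},\qquad\rho'=1-\frac\gamma2+\frac\gamma2\rho\in[1-\gamma,1]^X.$$

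**The Instance.** Use the payoff $g_r$ and the clock binning of Theorem 2(b). The singletons have utility $1$ and the other bins have utility $0$. The labelled MDP has the following states.

- The initial state has two actions, $+$ and $-$. Both emit $(1^r,0)$, and they lead to $x^+$ and $x^-$ respectively.
- A dead state emits $(0^r,0)$ forever.
- For $e\in[r]$ and $0\le i<p_e$, the state $(e,i)$ emits the letter of $\hat w_e$ at position $i$ and moves to $(e,(i+1)\bmod p_e)$.
- At each $x\in X$, the policy chooses any $b\in\{0,1\}^r$ and emits $(b,0)$. At the same time it chooses an action of $\mathcal N$ or the action *stop*.

An action of $\mathcal N$ has its usual effect with probability $1-\gamma$, and otherwise leads to the dead state. The action *stop* leads to $(e,(T+1)\bmod p_e)$ with probability $\rho'(x)/r$ for each $e$, and otherwise to the dead state.

**Correctness.** A play that enters no cycle has payoff $0$ and utility $0$. Suppose that a play stops at time $a$ and enters cycle $e$. From position $a+1$ on, it emits the suffix of $\hat w_e$ that starts at position $T+1$. Its utility is $1$ exactly when track $e$ has followed $c_e$ so far and $a\equiv T\pmod{p_e}$.

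The bits $b$ do not affect the transitions, so nothing is lost by following all the clocks. Stopping at time $a$ in state $x$ then yields $\varphi(a)\rho'(x)$, where $\varphi(a)$ is the fraction of indices $e$ with $a\equiv T\pmod{p_e}$. The optimal values $V_a\in[0,1]^X$ at times $a\ge1$ satisfy, coordinatewise,

$$V_a=\max\{\varphi(a)\rho',\ (1-\gamma)\Phi V_{a+1}\}.$$

Since $\varphi(T)=1$ and $\rho'\ge1-\gamma$, we have $V_T=\rho'$.

For $1\le a<T$, some $p_e$ does not divide $T-a$, so $\varphi(a)\rho'\le1-1/r$. On the other hand,

$$(1-\gamma)^{T-a}\Phi^{T-a}\rho'\ge(1-\gamma)^{T+1}\ge1-\frac1{2r}.$$

Backward induction gives $V_a=(1-\gamma)^{T-a}\Phi^{T-a}\rho'$. In particular, $V_1=(1-\gamma)^{ct}\Phi^{ct}\rho'$. By Lemma 6, the unique optimal first action is $+$ if $Z$ accepts, and $-$ otherwise.

**Complexity.** For (a), let $Z$ run in time $t=2^{O(\log^2m)}$ on inputs of length $m\geq 2$. Choose $r=O(\log m)$ with $m^r>T$, and take the first $r$ primes above $m$. By Bertrand's postulate they are at most $2^rm$. The alphabet, comparator, lassos, and MDP can all be written in time polynomial in $m$. This gives the reduction.

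An $N^{o(\log N)}$ algorithm would then decide every language of $\mathsf{DTIME}(2^{\lceil\log_2m\rceil^2})$ in time $2^{o(\log^2m)}$. This contradicts the time hierarchy theorem.

For (b), fix $r\ge4$. Let $Z$ decide, in time $t=Cm^r$ for an integer $C$, a language that is not decidable in time $O(m^{r-1})$. Take the first $r$ primes above $(cC+1)m$. Their product exceeds $T$, and each is $O(m)$. The instance has size $O(m\log m)$ and can be written in time $O(m^3)$. An $O(N^{r-2})$ algorithm would decide the language in time

$$O\bigl(m^3+(m\log m)^{r-2}\bigr)=O(m^{r-1}),$$

a contradiction. ∎

## 4 Conclusion

The dependence between thresholds that Bertrand et al. found for discounted sums is present for every payoff with a deterministic comparator. For weak comparators and lasso boundaries, it limits categorizers to quasi-polynomial size. The exponent of the number of bins is at most $\lfloor\log_2k\rfloor$, and this value is attained. With the comparator as part of the input, exact synthesis for piecewise-constant utilities has deterministic complexity $N^{\Theta(\log N)}$.

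Two questions remain. We have determined the exponent of the lasso length only up to a constant factor. Also, the two first actions in Theorem 4 have extremely close values, so that theorem gives no time lower bound for approximately optimal policies.

## A Supplementary Material

### A.1 Memory of Optimal Policies

*Proof of Proposition 2.* The MDP first emits $0^h$. It then emits $m$ independent uniformly random vectors of $\{0,1\}^h$, using $m2^h$ states, and enters a single hub state. The hub emits $0^h$ and draws $e\in[h]$ uniformly, recording it in the state. The policy now chooses $m$ further vectors, after which the marker $e$ is emitted forever. In all there are $O(m2^h)$ states.

Give utility $1$ to the payoffs of words whose first marker is some $e$ and whose track $e$ before that marker is $0x0x$ for some $x\in\{0,1\}^m$. These $h2^m$ payoffs form singleton bins, each given by a lasso of length $2m+3$. The $h2^m+1$ remaining intervals have utility $0$. The optimal value is $1$, since a policy can copy the selected track.

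Suppose that two different blocks of random vectors leave a policy in the same memory state at the hub. Its later behaviour has the same distribution after both. With positive probability, the hub selects a track on which the blocks differ, and the policy cannot copy it correctly almost surely after both. So an optimal policy has at least $2^{hm}=((n-1)/(2h))^h$ memory states. ∎

### A.2 Simulation by Backward Induction

*Proof of Lemma 6.* We first express one step of $Z$ as a piecewise-linear map, using the stack encoding of Siegelmann and Sontag (1995). We then remove subtraction by a common offset. Balaji et al. (2019) use such an offset and attribute the technique to Allender and coauthors.

**Configurations.** Replace each tape by two stacks over $\{0,\dots,K-1\}$, padded with infinitely many blanks $0$. A step depends on its *case*, which consists of the control state and the top symbols. It changes the control state and replaces each top symbol by a word of length at most two. Halting configurations remain unchanged.

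Encode a stack $s_0s_1\cdots$ by

$$\xi=\sum_{i\ge0}2s_i(2K)^{-i}\in[2s_0,\,2s_0+1].$$

Popping $s_0$ maps $\xi$ to $2K(\xi-2s_0)$, and pushing $s$ maps it to $2s+\xi/(2K)$.

A *configuration vector* consists of the constant $1$, an indicator bit for each control state, the stack numbers, and an output coordinate. The output is $1$ if the control state is accepting and $-1$ otherwise.

Write $a_+=\max\{a,0\}$. The indicator of $s_0\ge s$ is $(\xi-2s+1)_+-(\xi-2s)_+$. Differences of these give the indicators of the top symbols. The conjunction of bits $b_1,\dots,b_e$ is $(b_1+\dots+b_e-e+1)_+$. So we obtain the indicator $\chi_\sigma$ of each case $\sigma$.

Fix a control bit or a stack number. In case $\sigma$, its new value is nonnegative and is given by a rational affine function $A_\sigma$ of the old vector. Let $H$ be an integer that bounds every $|A_\sigma|$ on all configuration vectors. The new value is then

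$$\sum_\sigma\bigl(A_\sigma-H(1-\chi_\sigma)\bigr)_+.$$

The new output is affine in the new control bits.

Carrying along the constant coordinate makes all these affine functions linear. Hence one step of $Z$ is a composition $G^c\circ\dots\circ G^1$ of maps in which every coordinate is the maximum of two rational linear forms, possibly equal. These maps depend only on $Z$.

**The MDP.** For each $j\in[c]$ and each coordinate $i$ of $G^j$, create two states $(j,i,+)$ and $(j,i,-)$. These form *layer* $j$, and layer $c$ is also called layer $0$. A vector $\rho$ *represents* $y$ on layer $j$ if there are $o\in\mathbb R$ and $\eta>0$ with

$$\rho(j,i,\pm)=o\pm\eta y_i\qquad\text{for all } i.$$

Fix $j\in[c]$. Let $\lambda$ be a linear form in the inputs of $G^j$ with $\sum_i|\lambda_i|\le1$. Define a distribution $D_\lambda$ on layer $j-1$ as follows. For each $\lambda_i\ne0$, put mass $|\lambda_i|$ on $(j-1,i,\operatorname{sign}\lambda_i)$. Split the remaining mass equally between $(j-1,1,+)$ and $(j-1,1,-)$. If $\rho$ represents $y$ on layer $j-1$, its mean under $D_\lambda$ is $o+\eta\lambda(y)$.

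Let $\Gamma=\sum_iG^j_i$. Both $\Gamma+G^j_i$ and $\Gamma-G^j_i$ are sums of maxima of linear forms, since in the second the subtracted term cancels. So each is the maximum of a finite set $\Lambda_{i,\pm}$ of rational linear forms.

Choose a rational $\kappa>0$ so small that $D_{\kappa\lambda}$ is defined for all these forms. Give the state $(j,i,\pm)$ one action for each $\lambda\in\Lambda_{i,\pm}$, with distribution $D_{\kappa\lambda}$. If $\rho$ represents $y$ on layer $j-1$, then

$$(\Phi\rho)(j,i,\pm)=\bigl(o+\eta\kappa\Gamma(y)\bigr)\pm\eta\kappa\,G^j_i(y).$$

Thus $\Phi\rho$ represents $G^j(y)$ on layer $j$.

Finally, let $y$ be the initial configuration vector. Set $\rho(0,i,\pm)=\pm y_i/(2K)$, and let $\rho$ vanish on the other layers. This vector lies in $[-1,1]^X$, has $O(m)$ bits, and is computable in time $O(m^2)$. By induction, $\Phi^{ct}\rho$ represents on layer $0$ the configuration after $t$ steps. Take $x^+$ and $x^-$ to be the two states of its output coordinate. ∎
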